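# LOWER BOUNDS ON THE RATE OF A BAYESIAN NONPARAMETRIC ESTIMATOR OF A BIVARIATE SURVIVAL FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bulla, Muliere and Walker (2007) model paired lifetimes as $X=A+B$, $Y=A+C$, with independent beta-Stacy priors for the summands, and give conditions for consistency. We bound the rate of their procedure for uncensored data and positive, bounded urn parameters. Let $X$ and $Y$ be independent with regularly decreasing probabilities, let $X$ have a power tail of index $\gamma$, and let $Y$ have a finite mean and no heavier tail. Under Dirichlet priors with base probabilities $o(j^{-\gamma/2})$, the estimator exceeds the survival function at each point by an amount of order $n^{-\gamma/(2\gamma+2)}$. This order is exact up to a logarithm. For every $\gamma$, no choice of bounded parameters makes the posterior contract faster than $(n\log n)^{-\gamma/(2\gamma+1)}$ uniformly under a tail bound of order $t^{-\gamma}$.

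*Key words and phrases:* Bayesian nonparametric, beta-Stacy process, bivariate survival function, credible interval, lower bound, rate of convergence.

## 1. Introduction

A consistent estimator of a survival probability is usually expected to have an error of order $n^{-1/2}$. For uncensored lifetimes the empirical estimator achieves this under every distribution, and so does the Bayes estimator from a Dirichlet prior.

Bulla, Muliere and Walker (2007), henceforth BMW, built a prior for pairs of discrete lifetimes from three urn schemes of Walker and Muliere (1997). One scheme generates a component shared by the pair, and the others generate the individual components. BMW proved weak consistency under two summability conditions. Souto Arias and Cirillo (2021) applied the model to annuity valuation. To our knowledge no rate of convergence has been published for it.

Several related results are known. Ghosh, Hjort, Messan and Ramamoorthi (2006), extending an example of Pruitt, showed that a Dirichlet prior can be inconsistent under bivariate censoring. Ertefaie, Li and van der Laan (2026) give a recent frequentist estimator with the root-$n$ rate. Kim and Lee (2004) exhibited neutral to the right priors that are consistent but slow, while Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) found biased posteriors for smooth functionals of a density. Closest to our work, Franssen and van der Vaart (2022) showed that a Pitman-Yor posterior has a bias of order $K_n/n$, where $K_n$ is the number of distinct observations. For probabilities of order $j^{-1-\gamma}$ and bounded functionals, that bias is $o(n^{-1/2})$ once $\gamma>1$. For the Dirichlet process it is absent.

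We show that the BMW combination of three Dirichlet processes can have a bias of order $\sqrt{K_n/n}$, which exceeds $n^{-1/2}$ for every $\gamma$. It occurs at independent power-law lifetimes when the base measure is light enough, and in particular for the Poisson-centred prior that BMW use in their data analysis. The posterior finds a positive dependence that is not there, and equal-tailed credible intervals have limiting coverage zero. An upper bound shows that the exponent is exact. A second construction, in which the posterior misjudges a dependence that is there, rules out a uniform root-$n$ contraction rate for all other bounded parameters. These are limits of the procedure, since the estimation problem itself has the root-$n$ rate.

Section 2 fixes the notation. Section 3 gives the upper bound and the matching lower bound, and Section 4 treats arbitrary bounded parameters. Section 5 returns to the prior used by BMW. Proofs are in the Appendices.

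## 2. Preliminaries

Let $\theta=(a,b,c)$ be the probability functions of independent variables $A,B,C$ on $\mathbb N_0=\{0,1,\dots\}$, taken to vanish at negative indices. The pair $Z=(X,Y)=(A+B,A+C)$ has law $P_\theta$, with probabilities
$$p_\theta(x,y)=\sum_{t\ge0}a_tb_{x-t}c_{y-t}.$$
As in BMW, $\mathcal P_{c2}$ is the set of these laws. Put $u=1-a_0$ and $S_\theta(x,y)=P_\theta(X>x,Y>y)$. The value $-1$ of an argument gives a marginal survival function.

Under the prior $\Pi$, the functions $a,b,c$ are independent discrete beta-Stacy processes. Thus $b_j=v_j\prod_{i<j}(1-v_i)$, where the hazards $v_j\sim\mathrm{Beta}(\alpha_j,\beta_j)$ are independent and $\prod_j\beta_j/(\alpha_j+\beta_j)=0$, and similarly for $a$ and $c$. Superscripts $A,B,C$ distinguish the processes when necessary. We assume throughout that, for all three,
$$0<\alpha_j\le H,\qquad 0<\beta_j\le H,\qquad j\in\mathbb N_0. \tag{2.1}$$
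This covers the parameters bounded above and below that BMW suggest in their (3.9) and (3.10). It also covers every Dirichlet process with full support, for which $\beta_j=\sum_{i>j}\alpha_i$.

The observations $Z_1,\dots,Z_n$ are uncensored and independent, with law $P^o$, probabilities $p^o$ and survival function $S^o$. Their empirical law is $P_n$, with probabilities $p_n$. Let $\Pi_n$ be the joint posterior of $\theta$ and the latent triples $(A_i,B_i,C_i)$, with expectation $E_n$. The BMW estimator is $\hat S_n=E_nS_\theta$. We use two facts about $\Pi_n$.

**(P1)** Given $\theta$, the latent triples are independent, with laws $P_\theta(\cdot\mid Z=Z_i)$.

**(P2)** Given the latent triples, the hazards are independent $\mathrm{Beta}(\alpha_j+m_j,\beta_j+r_j)$ variables. Here $m_j$ and $r_j$ count the values of the relevant component that equal $j$ and exceed $j$, respectively. We put $s_j=m_j+r_j$.

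We write $\|\cdot\|$ for the $\ell_1$ norm, and
$$h^2=\sum_z\big(\sqrt{p_\theta(z)}-\sqrt{p^o(z)}\big)^2,\qquad d(S,S')=\max_{x,y\in\{-1,0,1\}}|S(x,y)-S'(x,y)|.$$
The probabilities of any event under $P_\theta$ and $P^o$ differ by at most $h$. The letters $M$ and $\eta$ denote positive constants, free of $n$, that may change from line to line. Inequalities are asserted for large $n$, and "w.h.p." means with probability tending to one.

**Definition 1.** For $\gamma,T>0$, let $\mathcal P(\gamma,T)$ consist of the laws in $\mathcal P_{c2}$ with $P^o(X\vee Y>t)\le Tt^{-\gamma}$ for all $t\ge1$. Put $\varepsilon_n=n^{-\gamma/(2\gamma+2)}$.

**Definition 2.** A product law $p^o=f\otimes g$ is *regular* if $f$ and $g$ are positive and eventually nonincreasing, $g$ has a finite mean, and for some $R$ we have $f_{j-1}\le Rf_j$ and $g_{j-1}\le Rg_j$ for all $j$.

Every product law belongs to $\mathcal P_{c2}$, with $A=0$.

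## 3. The Rate of the Estimator

### 3.1. An upper bound

**Proposition 1.** *(a) If all three processes satisfy*
$$\alpha_j\wedge\beta_j\ge(j+2)^{-H},\qquad j\in\mathbb N_0, \tag{3.1}$$
*then $\sup_{p^o\in\mathcal P(\gamma,T)}E^oE_nh^2\le M\varepsilon_n^2\log n$.*

*(b) If $p^o\in\mathcal P(\gamma,T)$ is a regular product law, then $E_nh^2=O_P(\varepsilon_n^2\log^3n)$, whether or not (3.1) holds.*

These bounds concern the whole distribution. One might expect a single survival probability to be estimated faster, but this can fail.

### 3.2. Spurious dependence

For a product law $f\otimes g$, put
$$W_n=\{x:1\le nf_x\le2\},\qquad \delta_n=\sqrt{|W_n|/n}.$$

**Proposition 2.** *Let $p^o\in\mathcal P(\gamma,T)$ be a regular product law. Suppose that*
$$\frac{|W_n|}{\log n}\to\infty,\qquad \max_{x\in W_n}\alpha^B_x=o(\delta_n),\qquad \delta_n\ge n^{\eta_0}\varepsilon_n^2\ \text{ for some }\eta_0>0. \tag{3.2}$$
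*Then for each $(x,y)\in\mathbb N_0^2$ there is $\eta>0$ such that*
$$\Pi_n\big[S_\theta(x,y)\le S^o(x,y)+\eta\delta_n\big]\to0\quad\text{in probability},$$
*and $\hat S_n(x,y)\ge S^o(x,y)+\eta\delta_n$ w.h.p.*

The last condition in (3.2) follows from the first when $\gamma>1$. Under (3.2), every equal-tailed credible interval of fixed level lies above $S^o(x,y)$ w.h.p.

**Remark 1.** An informal explanation is the following. Suppose that $(x-1,0)$ and $(x,1)$ are observed, and that no other observation could have $B=x$. The first forces the value $x-1$ into the sample of $B$'s. The second can introduce the new value $x$, at a price $\alpha_x^B$, or reuse $x-1$ by taking $A=1$, at a price $a_1$. When $\alpha_x^B$ is small, $G$ such pairs contribute about $a_1^G$ to the likelihood. The other observations resist only by a factor like $\exp(-na_1^2)$. The product is largest for $a_1$ of order $\sqrt{G/n}$.

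**Proposition 3.** *Let $p^o=f\otimes g\in\mathcal P(\gamma,T)$ be regular, let $j^{1+\gamma}f_j$ have a positive finite limit, and let $\alpha_j^B=o(j^{-\gamma/2})$. For each $(x,y)\in\mathbb N_0^2$,*
$$\hat S_n(x,y)-S^o(x,y)\ge\eta\varepsilon_n\ \text{ w.h.p.},\qquad \hat S_n(x,y)-S^o(x,y)=O_P(\varepsilon_n\log^{3/2}n).$$
*If (3.1) also holds, the maximal risk satisfies*
$$\eta\varepsilon_n\le\sup_{\mathcal P(\gamma,T)}E^o|\hat S_n(x,y)-S^o(x,y)|\le M\varepsilon_n\sqrt{\log n}.$$

**Proof.** The size of $W_n$ and its elements are of order $n^{1/(1+\gamma)}$. Hence $\delta_n\asymp\varepsilon_n$ and (3.2) holds. Apply Propositions 1 and 2, noting that $|\hat S_n-S^o|\le E_nh$. ∎

Without a tail condition, Dirichlet priors guarantee no rate at all.

**Proposition 4.** *Suppose that $\alpha_j^B\to0$. For every positive sequence $\xi_n\to0$ there is a regular product law under which $d(\hat S_n,S^o)/\xi_n\to\infty$ in probability along a subsequence.*

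## 4. A Bound for All Bounded Parameters

The mechanism of Remark 1 needs small values of $\alpha^B_j$. Keeping these parameters away from zero does not restore a uniform root-$n$ rate.

**Proposition 5.** *Take any parameters satisfying (2.1) and any $\gamma>0$, and put $\rho_n=(n\log n)^{-\gamma/(2\gamma+1)}$. There are $T,\eta>0$ and laws $p_n^o\in\mathcal P(\gamma,T)$ such that, for samples of size $n$ from $p^o_n$,*
$$\Pi_n\big[d(S_\theta,S_n^o)\le\eta\rho_n\big]\to0\quad\text{in probability}.$$

When $\alpha^B_j$ is not small, the proof uses a law with a weak common component. New values of $B$ are then cheap enough to absorb observations that really have $A=1$.

**Remark 2.** Under (2.1) and (3.1), the exponent of the worst-case contraction rate in $d$ therefore lies between $\gamma/(2\gamma+2)$ and $\gamma/(2\gamma+1)$, for large $T$. It equals the first value when $\alpha^B_j=o(j^{-\gamma/2})$. We have not determined it for parameters bounded away from zero. Proposition 5 concerns the posterior rather than its mean, and its true law changes with $n$. We make no claim about unbounded parameters or about data with censored observations.

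## 5. An Example

For the smooth analysis of the skin graft data, BMW use Dirichlet processes of unit mass centred at Poisson laws. These satisfy (2.1), and $\alpha^B_j$ decreases faster than exponentially. Let $Y$ be geometric and independent of $X$.

If $f_j\propto(j+1)^{-1-\gamma}$, Proposition 3 applies for every $\gamma>0$. For instance, when $\gamma=3$ both lifetimes have finite variance, and the error at each point is of order $n^{-3/8}$ up to a logarithm.

If $f_j\propto\exp(-j^k)$ with $0<k<1/2$, all moments are finite and $|W_n|\asymp(\log n)^{1/k-1}$. Proposition 2 gives
$$\sqrt n\,\{\hat S_n(x,y)-S^o(x,y)\}\ge\eta(\log n)^{(1-k)/(2k)}\quad\text{w.h.p.}$$

A poor prior guess for the margin is not the cause. For the power law, Proposition 3 also applies when the Dirichlet process for $B$ is centred at $f$ itself. Nor do the hypotheses of BMW's Proposition 5 prevent the bias. Take $\gamma>1$ and Dirichlet priors with $\alpha_j\propto(j+1)^{-s}$, where $1\vee(\gamma/2)<s<\gamma$. The series in those hypotheses have terms $O(j^{s-\gamma-1})$ and so converge, yet Proposition 3 applies.

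## Appendix A. Lemmas on the Posterior

In Lemmas 6 to 8 the data are any fixed sequence of samples satisfying the hypotheses. The conclusions are therefore uniform over such samples, and hold in probability for random samples that satisfy the hypotheses w.h.p. Limits may be taken along subsequences. Put $N=\#\{i:A_i>0\}$ and
$$e_n(f)=\inf_{J\ge0}\Big\{\frac{J+1}n+\sum_{j\le J}\sqrt{f_j/n}+\sum_{j>J}f_j\Big\}.$$

**Lemma 6.** *Let $\hat b$ be the empirical law of $B_1,\dots,B_n$. Then*
$$E_n\Big[\sum_{j\le J}|b_j-\hat b_j|\ \Big|\ \text{latent triples}\Big]\le\frac Mn\sum_{j\le J}(1+\sqrt{m_j}). \tag{A.1}$$
*Further, let $\delta\to0$ and $n\delta\to\infty$. Suppose the margins of $p_n$ are within $2\delta$ in norm of probability functions $f$ and $g$, possibly depending on $n$, with $e_n(f)+e_n(g)=o(\delta)$. Then, outside an event of vanishing posterior probability, $u\le\delta$ implies*
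$$N\le2n\delta,\qquad \|b-f\|+\|c-g\|\le30\delta.$$

**Proof.** Generate lifetimes from $b$ and $\hat b$ using the same uniform variable at each age. They first disagree at age $j$ with probability at most $|s_jv_j-m_j|/n$. So the sum on the left of (A.1) is at most $2n^{-1}\sum_{j\le J}|s_jv_j-m_j|$. By (P2), $s_jv_j$ has mean within $H$ of $m_j$ and variance at most $H+m_j$. This gives (A.1).

Given latent triples with $N>2n\delta$, (P2) and Chebyshev's inequality bound the probability of $u\le\delta$ by $M/(n\delta)$. If $N\le2n\delta$, then $\|\hat b-f\|\le6\delta$. Take $J$ attaining $e_n(f)$ within a factor of two. The right side of (A.1) is at most $M\{e_n(f)+\sqrt{\delta e_n(f)}\}=o(\delta)$. Hence $\sum_{j\le J}|b_j-f_j|\le7\delta$ w.h.p., and then $\|b-f\|\le14\delta+2\sum_{j>J}f_j\le15\delta$. The same argument applies to $c$. ∎

We shall vary $a_1$ with $\sigma=1-a_0-a_1$ fixed. Given a finite set $\mathcal I\subset\mathbb N_0$, let $\omega$ consist of $\sigma$, the hazards $v^A_j$ with $j\ge2$, the hazards $v^B_j$ with $j\notin\mathcal I$, and all hazards of $c$. Let $L_\omega(t)$ be the likelihood at $a_1=t$, $a_0=1-\sigma-t$, integrated over $(v_j^B)_{j\in\mathcal I}$ under the prior. With $q(x,y)=b_{x-1}c_{y-1}$, we have along this path
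$$\frac{\partial}{\partial t}\log p_\theta(x,y)=\frac{q(x,y)-b_xc_y}{p_\theta(x,y)}. \tag{A.2}$$

**Lemma 7.** *Let $\delta\to0$ and $n\delta^2/\log n\to\infty$. Let $I\subset[0,3\delta]$ be an interval of length at least $1/n$. For each $\eta>0$,*
$$\Pi_n\big[u\le\delta,\ L_\omega(a_1)\le e^{-\eta n\delta^2}\inf\nolimits_IL_\omega\big]\to0.$$

**Proof.** All parameters here are those of $A$. By (P2), $1-v_j$ is stochastically larger than a $\mathrm{Beta}(\beta_j,H+n)$ variable. Hence $\sigma=(1-v_0)(1-v_1)\ge n^{-4}$ w.h.p. The prior density of $a_1$ given $\omega$ is proportional to
$$t^{\alpha_1-1}(1-\sigma-t)^{\alpha_0-1}(\sigma+t)^{\beta_0-\alpha_1-\beta_1}.$$
For $n^{-4}\le\sigma\le\delta$ and $t\le3\delta$, the last two factors lie between $n^{-M}$ and $n^M$. So the conditional prior mass of $[0,\delta]$ is at most $n^M$ times that of $I$. Given such an $\omega$, the event in the lemma has posterior probability at most $n^Me^{-\eta n\delta^2}$. ∎

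Call a site $x$ *isolated* if exactly one observation lies in $U_x=\{(x',y):x'-y\le x\le x'\}$ and that observation is $(x,1)$. Let $k_x$ be the number of observations equal to $(x-1,0)$.

**Lemma 8.** *For each regular product law $f\otimes g$ there is $\kappa\in(0,1)$ with the following property. Let $\delta\to0$, $n\delta^2/\log n\to\infty$ and $e_n(f)+e_n(g)=o(\delta)$. Suppose that $\|p_n-f\otimes g\|\le\kappa\delta$, and that at least $n\delta^2$ isolated sites satisfy $\alpha_x^B\le\kappa\delta k_x$. Then $\Pi_n[u\le\kappa\delta]\to0$.*

**Proof.** Constants $M$ do not depend on $\kappa$, and hazards are those of $b$. Let $\mathcal I$ consist of $G=\lceil n\delta^2\rceil-1$ of the given sites, omitting the largest. For $x\in\mathcal I$ we have $\nu_x:=\#\{i:X_i>x\}\ge1$. Also $k_x\ge1$, so $x-1\notin\mathcal I$.

*The integrated likelihood.* For an observation outside $U_x$, all possible values of $B$ lie on one side of $x$. Its probability involves $v_x$ only through a factor $1-v_x$, present when $X_i>x$, and the ratio (A.2) is free of $v_x$. Moreover
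$$p_\theta(x,1)=\{a_0c_1(1-v_{x-1})v_x+a_1c_0v_{x-1}\}\prod_{j\le x-2}(1-v_j).$$
Up to a constant factor, integration thus replaces $v_x$ in the braces by $\bar v_x=\alpha_x/(\alpha_x+\beta_x+\nu_x)$. Put
$$\chi_x=\frac{c_1(1-v_{x-1})\bar v_x}{c_0v_{x-1}},\qquad \psi=\min(q/p_\theta,R^2).$$
The logarithmic derivative of the braces in $t$ is then at least $1/(t+\chi_x)-1/a_0$. For every other observation, (A.2) is at least $\psi-1/a_0$. Therefore
$$(\log L_\omega)'(t)\ge\sum_{x\in\mathcal I}\frac1{t+\chi_x}+nP_n\psi-R^2G-\frac n{a_0}. \tag{A.3}$$

*The isolated sites.* By (P2), given the latent triples, the variables $(1-v_{x-1})/v_{x-1}$ are independent ratios $\Gamma'/\Gamma$ of gamma variables. The shape of $\Gamma$ is at least $k_x\ge1$, and that of $\Gamma'$ is at most $H+\nu_x+1$. Each ratio is thus at most $M\nu_x/k_x$ with probability at least $3/4$. W.h.p. this holds at $G/2$ or more sites.

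By Lemma 6 we may also assume, on $\{u\le\kappa\delta\}$, that $\|b-f\|+\|c-g\|\le30\kappa\delta$. Then $c_0\ge g_0/2$, and $\chi_x\le M\alpha_x/k_x\le M\kappa\delta$ at those sites. For $t\le3\kappa\delta$ the sum in (A.3) is at least $n\delta/(M\kappa)$.

*The other observations.* For $t\le3\kappa\delta$ we have $1-a_0\le4\kappa\delta$ along the path, so $p_\theta$ is within $M\kappa\delta$ of both $f\otimes g$ and $p_n$. The function $q^*(x,y)=f_{x-1}g_{y-1}$ is at most $R^2f_xg_y$, and $q$ sums to one. Hence
$$P_\theta\psi=1-\sum_z(q-R^2p_\theta)_+(z)\ge1-\|q-q^*\|-R^2\|p_\theta-f\otimes g\|\ge1-M\kappa\delta.$$
As $\psi\le R^2$, the same bound holds for $P_n\psi$.

Thus (A.3) is at least $n\delta\{1/(M\kappa)-M\kappa-R^2\delta\}$, which exceeds $n\delta$ if $\kappa$ is small. It follows that $L_\omega(a_1)\le e^{-\kappa n\delta^2}L_\omega(t)$ for $t\in[2\kappa\delta,3\kappa\delta]$. Lemma 7, with $\kappa\delta$ in place of $\delta$, completes the proof. ∎

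**Lemma 9.** *Let the data come from a regular product law. Let $W\subset W_n$ be nonrandom, with $|W|\to\infty$. W.h.p. at least $\eta|W|$ sites of $W$ are isolated and have $k_x\ge1$.*

**Proof.** Put $U'_x=U_x\cup\{(x-1,0)\}$. For large $n$ and $x\in W$, $f$ is nonincreasing on $[x-1,\infty)$. Therefore
$$nP^o(Z\in U_x',\,Y=y)\le M(y+1)g_y,$$
and $nP^o(U'_x)\le M$. The site $x$ qualifies with probability at least
$$n(n-1)f_xg_1f_{x-1}g_0(1-M/n)^{n-2}\ge2\eta.$$
A point $Z$ belongs to $D(Z)\le(Y+2)\wedge|W|$ of the sets $U_x'$. Replacing one observation $Z$ by $Z'$ changes the number of qualifying sites by at most $D(Z)+D(Z')$. By the Efron-Stein inequality the variance of that number is at most
$$2nE^oD(Z)^2\le M|W|\sum_y(y+1)\{(y+2)\wedge|W|\}g_y.$$
This is $o(|W|^2)$ by dominated convergence. Apply Chebyshev's inequality. ∎

## Appendix B. Proofs of Propositions

**Proof of Proposition 1.** The argument combines likelihood-ratio and prior-mass bounds in the manner of Wong and Shen (1995) and Ghosal, Ghosh and van der Vaart (2000) with the tail-free property of Freedman (1963).

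Let $J_n=\lfloor n^{1/(1+\gamma)}\rfloor$, so that $J_n/n\asymp J_n^{-\gamma}\asymp\varepsilon_n^2$. In case (a) put $J_A=J_B=J_C=J_n$. In case (b) put $J_A=0$, let $J_B+1$ be the last index with $f_j\ge n^{-1}\log^2n$, and define $J_C$ likewise from $g$. Let $J=J_B\vee J_C$ and $Q=[0,J_B]\times[0,J_C]$.

In case (a), $P^o(Q^c)\le M\varepsilon_n^2$. In case (b), regularity gives $f_j\ge n^{-1}\log^2n$ for $j\le J_B+1$ and $f_j\le Rn^{-1}\log^2n$ for $j>J_B$, and similarly for $g$. Splitting sums at $J_n$ gives $J\le MJ_n$ and $P^o(Q^c)\le M\varepsilon_n^2\log^2n$. Put
$$\Lambda=\{J+1+nP_n(Q^c)+nP^o(Q^c)\}\log n.$$
Since $h^2\le2$, it suffices to show that $E_nh^2\le M\Lambda/n$, with probability at least $1-1/n$ in case (a) and w.h.p. in case (b).

*Step 1.* Round the coordinates $0,\dots,J$ of $a,b,c$ up to multiples of $n^{-3}$, obtaining $\tilde\theta$. Put $\tilde p=p_{\tilde\theta}+n^{-4}$ on $Q$. Then $\sum_Q(\tilde p-p_\theta)\le Mn^{-2}$. Let $F=\sqrt{\tilde p/p^o}$ on $Q$ and $F=1$ elsewhere. The Cauchy-Schwarz inequality gives
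$$E^oF(Z)\le1-h^2/2+M/n+P^o(Q^c).$$
There are at most $n^{M(J+1)}$ roundings. Apply Markov's inequality to $\prod_iF(Z_i)$ for each of them. With probability at least $1-1/n$, for all $\theta$,
$$\prod_{Z_i\in Q}\frac{p_\theta(Z_i)+n^{-4}}{p^o(Z_i)}\le e^{-nh^2+M\Lambda}. \tag{B.1}$$

*Step 2.* Call a hazard *active* if its index is at most $J_A$, $J_B$ or $J_C$, according to its component. Group the true law of $B$ into the cells $\{0\},\dots,\{J_B\},(J_B,\infty)$, and mix it with the uniform law on these cells, giving the latter weight $1/n$. Do the same for $A$ and $C$. The resulting hazards lie in $[n^{-3},1-n^{-3}]$. Let $\mathcal N$ be the product of the intervals of radius $n^{-6}$ around them.

Let $\theta'$ have active hazards in $\mathcal N$ and the same inactive hazards as $\theta$. Under $\theta'$, each cell has probability at least $n^{-4}$, and at least $(1-1/n)^2$ times its true probability. So $p_{\theta'}\ge(1-1/n)^6p^o$ on $Q$. Also $\theta'\ge n^{-4}\theta$ coordinatewise, so $p_{\theta'}\ge n^{-12}p_\theta$ everywhere. By (B.1), the likelihood $L$ satisfies
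$$L(\theta)\le V(\theta)\,e^{-nh^2+M\Lambda}L(\theta') \tag{B.2}$$
with $V=1$.

In case (b) we may instead take $V=\prod v_j(1-v_j)$, the product being over the active hazards of $b$ and $c$. Indeed, w.h.p. all points $(j,0)$ with $j\le J_B+1$ and $(0,j)$ with $j\le J_C+1$ are observed. For one copy of each we use
$$p_\theta(j,0)\le n^4v_j^B\{p_\theta(j,0)+n^{-4}\}\quad(1\le j\le J_B),\qquad \frac{p_\theta(J_B+1,0)}{p_{\theta'}(J_B+1,0)}\le n^{12}\prod_{j\le J_B}(1-v_j^B),$$
and their analogues for $c$. At the origin we use the first bound with $v_0^Bv_0^C$ in place of $v_j^B$. The powers of $n$ are absorbed in $M\Lambda$.

*Step 3.* Active and inactive hazards are independent under the prior. Integrating (B.2) gives
$$\Pi_n[h^2>s]\le e^{-ns+M\Lambda}\,\frac{\int V\,d\Pi}{\Pi(\mathcal N)}.$$
The last ratio is a product over the active hazards. By (2.1), the integral of $v^{\alpha_j-1}(1-v)^{\beta_j-1}$ over each interval of $\mathcal N$ is at least $n^{-M}$. In case (a) its integral over $(0,1)$ is at most $2/\alpha_j+2/\beta_j\le n^M$. In case (b) the numerator contains instead $\int_0^1v^{\alpha_j}(1-v)^{\beta_j}dv\le1$, except for the single hazard $v_0^A$, whose parameters are fixed. So the ratio is at most $n^{M(J+1)}$ in both cases. Integration over $s$ gives $E_nh^2\le M\Lambda/n$. ∎

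**Proof of Proposition 2.** Hölder's inequality on dyadic blocks shows that $\sum_jf_j^s<\infty$ for $s>1/(1+\gamma)$. It also gives $e_n(f)\le M(n^{-1/2}+\varepsilon_n^2\log n)=o(\delta_n)$, on taking $J=J_n$. The same holds for $g$. For $1/2\le s\le1$,
$$E^o\|p_n-p^o\|\le\sum_z\min\big\{2p^o(z),\sqrt{p^o(z)/n}\big\}\le2n^{s-1}\sum_jf_j^s\sum_jg_j^s. \tag{B.3}$$
Take $s=1/2$ if $\gamma>1$, and $s$ slightly above $1/(1+\gamma)$ otherwise. By (3.2), $\tau_n:=\|p_n-p^o\|=o_P(\delta_n)$. Lemmas 8 and 9, with $\delta$ a small multiple of $\delta_n$, now give
$$\Pi_n[u\le\eta\delta_n]\to0\quad\text{in probability}. \tag{B.4}$$

We next pass from $u$ to $S_\theta(x,y)$. Put $\pi=p^o(x,y)>0$. The identity
$$u\,p_\theta(0,0)=p_\theta(0,0)-P_\theta(X=0)P_\theta(Y=0) \tag{B.5}$$
shows that $u\le Mh$, since its right side vanishes at $p^o$.

The covariance of $\mathbb 1[X>x]$ and $\mathbb 1[Y>y]$ under $P_\theta$ equals that of their conditional means given $A$. These are nondecreasing in $A$, and rise by $b_x$ and $c_y$ between $A=0$ and $A=1$. Writing the covariance with two independent copies of $A$ gives
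$$S_\theta(x,y)-P_\theta(X>x)P_\theta(Y>y)\ge ua_0b_xc_y\ge u\{p_\theta(x,y)-u\}\ge\pi u-Mh^2. \tag{B.6}$$

It remains to show that errors in the margins cannot offset (B.6). Let $\varphi(z)=P_\theta(B\le x<X\mid Z=z)$. Split the event $X>x$ into $B>x$ and $B\le x<X$, both under $P_\theta$ and in the latent sample. Apply (A.1) to the first part and (P1) to the second. This yields
$$P_\theta(X>x)-P_n(X>x)=(P_\theta-P_n)\varphi+\Delta_1,\qquad E_n|\Delta_1|\le Mn^{-1/2}.$$
Since $0\le\varphi\le1$ and $P_\theta\varphi\le u$, the Cauchy-Schwarz inequality gives
$$|(P_\theta-P^o)\varphi|\le2h\sqrt u+h^2\le\pi u/4+Mh^2.$$
So the error of $P_\theta(X>x)$ is at most $\pi u/4+Mh^2+2\tau_n+|\Delta_1|$, and similarly for $Y$. Together with (B.6),
$$S_\theta(x,y)-S^o(x,y)\ge\pi u/2-\Delta_2,$$
where $\Delta_2\ge0$ and $E_n\Delta_2\le M(E_nh^2+\tau_n+n^{-1/2})$. This bound is $o_P(\delta_n)$ by Proposition 1(b) and (3.2). Both conclusions follow from (B.4) and Markov's inequality. ∎

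**Proof of Proposition 4.** Let $g_j=2^{-j-1}$ and
$$f_j=\sum_{k\ge1}2^{-k}K_k^{-1}(1-1/K_k)^j,\qquad n_k=2^{k+1}K_k,$$
with integers $K_k\ge2^k$. This product law is regular. Let $n=n_k$, and let $W$ consist of the integers in $[K_k/10,K_k/2]$. If the $K_k$ increase fast enough, the following hold.

1. On $W$, the $k$th term contributes between $1.2$ and $1.9$ to $nf_j$, and the others together contribute at most $0.1$. So $W\subset W_n$.
2. We have $\xi_n\le2^{-k}$, and $\alpha_j^B\le2^{-k}$ on $W$.
3. Both $e_n(f)+e_n(g)$ and $E^o\|p_n-p^o\|$ are at most $M2^{-k}$.

For the third, take $J=K_k$ and use the first inequality of (B.3). The terms of index at least $k$ have total mass $2^{1-k}$. The contribution of the earlier terms tends to zero as $K_k\to\infty$ with $k$ fixed.

Lemmas 8 and 9 give $E_nu\ge\eta2^{-k/2}$ w.h.p. Consider the affine functional
$$\Phi(P)=E_P\{(\mathbb 1[X=0]-f_0)(\mathbb 1[Y=0]-g_0)\}.$$
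It vanishes at $P^o$, so $|E_n\Phi(P_\theta)|\le3d(\hat S_n,S^o)$. Also
$$\Phi(P_\theta)=uf_0g_0+a_0(b_0-f_0)(c_0-g_0)\ge uf_0g_0-(f_0-b_0)_+-(g_0-c_0)_+.$$
Since $X_i=0$ forces $B_i=0$, (A.1) gives $E_n(f_0-b_0)_+=O_P(n^{-1/2})$, and similarly for $c_0$. Hence $d(\hat S_n,S^o)\ge\eta2^{-k/2}\ge\eta2^{k/2}\xi_n$ w.h.p. ∎

**Proof of Proposition 5.** Write $\rho=\rho_n$, $K=\lceil n\rho^2\rceil$, $\Delta=\lceil4\log_2n\rceil$ and $g_j=2^{-j-1}$. Both $K$ and $1/\rho$ exceed a positive power of $n$. Take $\kappa$ from Lemma 8 for $g\otimes g$, and put $\alpha_*=\kappa^2/200$. Among the sites $2\Delta,3\Delta,\dots,(2K+1)\Delta$ there is a set $\mathcal X$ of $K$ sites on which either $\alpha^B_x\le\alpha_*$ throughout, or $\alpha_x^B>\alpha_*$ throughout.

In both cases $C$ will have law $g$, and $A\le1$. The law $b^o$ of $B$ will mix $g$ with a mass $O(\rho)$ on the sites $x-1$ and $x$, for $x\in\mathcal X$. As $\rho(K\Delta)^\gamma$ is bounded, these laws lie in one class $\mathcal P(\gamma,T)$. As $\sum_j\sqrt{b_j^o/n}=O(n^{-1/2}+\rho^{3/2})$, we have
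$$e_n(b^o)+e_n(g)+E^o\|p_n-p^o_n\|=o(\rho).$$
W.h.p. every value drawn from $g$ is at most $\Delta/2-2$, and we assume this below. Then each observation either has $X<\Delta$, or has $X\in\{x-1,x\}$ for some $x\in\mathcal X$. In the latter case its possible values of $B$ lie in $[x-\Delta/2,x]$.

Equation (B.5) and the identity
$$a_1=a_0\,\frac{p_\theta(1,1)p_\theta(0,0)-p_\theta(1,0)p_\theta(0,1)}{p_\theta(0,0)^2}$$
show that $d(S_\theta,S_n^o)\le\eta\rho$ puts $u$ and $a_1$ within $M\eta\rho$ of their true values, because $p_n^o(0,0)\to1/4$. It is therefore enough to exclude such values for small $\eta$. Let $\mathbb 1_x$ denote the unit mass at $x$.

*Case 1: $\alpha_x^B\le\alpha_*$ on $\mathcal X$.* Put $\delta=\rho/4$ and $w=\lfloor\kappa/(16\rho)\rfloor$. Take $A=0$ and
$$b^o=\Big(1-\frac{K(w+1)}n\Big)g+\frac1n\sum_{x\in\mathcal X}(w\mathbb 1_{x-1}+\mathbb 1_x).$$
Then $\|p_n-g\otimes g\|\le\kappa\rho/8+o_P(\rho)$, which is at most $\kappa\delta$ w.h.p.

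A site $x\in\mathcal X$ is isolated if exactly one observation has $X=x$ and that observation has $Y=1$. This event has limiting probability $1/(4e)>1/16$. By the Efron-Stein inequality the number of such sites has variance $O(K)$, so w.h.p. it is at least $K/16\ge n\delta^2$. Chernoff's bound gives $k_x\ge w/3$ for all $x\in\mathcal X$ w.h.p., and then $\alpha_x^B\le\kappa\delta k_x$. Lemma 8 gives $\Pi_n[u\le\kappa\delta]\to0$, whereas the true value of $u$ is zero.

*Case 2: $\alpha_x^B>\alpha_*$ on $\mathcal X$.* Let $D$ be large and $\mu\in(0,1)$ small, both chosen below. Constants $M$ do not depend on them. Put
$$\delta=\rho\sqrt{\mu/D},\qquad\lambda=D\delta,\qquad w=n\lambda/K,$$
so that $w\delta\le\mu$. Let $A$ be Bernoulli with mean $\delta$, and take
$$b^o=(1-\lambda)g+\frac\lambda K\sum_{x\in\mathcal X}\mathbb 1_{x-1}.$$
We show that $\Pi_n[a_1\ge3\delta/4,\ u\le2\delta]\to0$.

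Define the integer $\ell$ by $\sqrt K\le n2^{-\ell}<2\sqrt K$. W.h.p. $\|p_n-p^o_n\|\le\delta$ and, by Chernoff's bound, the data have the following properties.

1. For each $j\le\ell$, the points $(j,0)$ and $(0,j)$ each occur at least $n2^{-j}/8$ times. At most $Mn2^{-j}$ observations have $Y\ge j$ or $j\le X<\Delta$.
2. For each $x\in\mathcal X$, we have $k_x\ge w/4$, and at most $2w$ observations have $X\in\{x-1,x\}$.
3. The numbers $n_x=\#\{i:X_i=x\}$ satisfy $\sum_{\mathcal X}n_x\le2n\lambda\delta$ and $\max_{\mathcal X}n_x\le\log^2n$.

By Lemma 6 we may assume on $\{u\le2\delta\}$ that $N\le4n\delta$ and $\|b-b^o\|+\|c-g\|\le60\delta$.

Using (P2), represent each hazard of $b$ and $c$ as $\Gamma_j/(\Gamma_j+\Gamma_j')$, with gamma variables that are independent given the latent triples. W.h.p., simultaneously for $j\le n$, each such variable of shape $k$ is at most $2k+M\log n$, and is at least $k/2$ if $k\ge\log^2n$. So whenever $1\le j\le n$ and $s_j\ge\log^2n$,
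$$\frac{b_{j-1}}{b_j}=\frac{\Gamma_{j-1}}{\Gamma'_{j-1}}\cdot\frac{\Gamma_j+\Gamma_j'}{\Gamma_j}\le\frac{M(m_{j-1}+\log n)}{\Gamma_j}, \tag{B.7}$$
and likewise for $c$. By property 1, both $b_{j-1}/b_j$ and $c_{j-1}/c_j$ are at most $M$ for $j\le\ell$.

Choose $\zeta>0$ such that a gamma variable of shape $\alpha_*$ is below $\zeta$ with probability at most $1/100$. Call $x\in\mathcal X$ *exceptional* if $\Gamma_x^B<\zeta$ or $x=\max\mathcal X$. By property 3 and Chebyshev's inequality, w.h.p. at most $n\lambda\delta/16$ observations have an exceptional value of $X$.

Now follow the path of (A.2), with $\mathcal I$ empty, for $\delta/4\le t\le2\delta$. Along it, $\|p_n-p_\theta\|\le M\delta$ and
$$\frac{q(x,y)}{p_\theta(x,y)}\le\min\Big\{\frac4\delta,\ \frac{2b_{x-1}c_{y-1}}{b_xc_y}\Big\}.$$
We bound $\sum_iq(Z_i)/p_\theta(Z_i)$ over four groups of observations.

(i) On $[0,\ell]^2$ the ratio is bounded by $M$. Replacing $p_n$ by $p_\theta$ bounds this part by $n(\sum_{j\le\ell}b_j+M\delta)\le n(1-\lambda+M\delta)$.

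(ii) Observations with $Y>\ell$ or $\ell<X<\Delta$ contribute at most $M\sqrt K/\delta=o(n\delta)$.

(iii) By (B.7) and property 2, those with $Y\le\ell$ and $X+1\in\mathcal X$ contribute at most $M\sum_{x\in\mathcal X}(m^B_{x-2}+\log n)$. No observation has $X=x-2$, so this is at most $M(N+K\log n)\le Mn\delta$.

(iv) Consider those with $Y\le\ell$ and $X\in\mathcal X$. The exceptional ones contribute at most $n\lambda/4$. For the others, (B.7) applies with $s_x\ge w/4$, $m_{x-1}\le2w$ and $\Gamma_x\ge\zeta$. They contribute at most $2n\lambda\delta\cdot Mw/\zeta\le M\mu n\lambda/\zeta$. We choose $\mu$ to make this at most $n\lambda/4$.

Finally, $a_0b_xc_y/p_\theta(x,y)$ lies in $[0,1]$ and has $P_\theta$-mean $a_0$. Hence $\sum_ib_{X_i}c_{Y_i}/p_\theta(Z_i)\ge n(1-M\delta)$. Summing (A.2) gives
$$(\log L_\omega)'(t)\le-n\lambda/2+Mn\delta\le-n\delta,$$
once $D$ is large. For $3\delta/4\le a_1\le2\delta$ and $t\in[\delta/4,\delta/2]$, it follows that $L_\omega(a_1)\le e^{-n\delta^2/4}L_\omega(t)$. Lemma 7, with $2\delta$ in place of $\delta$, gives the claim. Since the true values are $u=a_1=\delta$, the proof is complete. ∎
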